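# The sharp cost exponent for existence in state-constrained control of subcritical semilinear multistate systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-constrained control problems in dimension $n=2,3$ for elliptic equations modelled on $-\Delta y-|y|^{p-1}y=u$, with $p$ below the Sobolev exponent. The state is tracked in $L^\sigma$, $\sigma\ge1$, and the control is bounded or penalized in $L^2$. We prove that every feasible problem has a solution if $\sigma>(n-1)(p-1)/2$. For every other $\sigma\ge 1$ we construct, with a suitable domain and suitable state constraints, a feasible problem without solution. For the cubic equation in dimension three the quadratic cost is exactly critical: a solution exists for an open dense set of targets, but it need not exist for all of them.

**Key words.** Optimal control, multistate systems, state constraints, existence, sign-changing solutions, a priori estimates, Pohozaev identity.

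**AMS subject classification.** 49J20, 35J61, 35B45.

## 1. Introduction

We are interested in the existence of optimal pairs for systems such as
$$-\Delta y-|y|^{p-1}y=u\ \text{ in }\Omega\subset\mathbb R^n,\qquad y=0\ \text{ on }\partial\Omega .$$
One control may produce an unbounded family of states, so the compactness of a minimizing sequence has to come from the tracking term $\int|y-y_d|^\sigma$ of the cost. The question is how large $\sigma$ must be, and in particular whether the usual quadratic cost can be used.

Lions [10] treated the cubic equation with $\sigma=6$; see also Fursikov [8]. Bonnans and Casas [3] introduced state constraints, and their existence theorem requires $\sigma\ge2p$ for the equation above. Casas, Kavian and Puel [4] studied the exponential nonlinearity. Vexler [17] recently treated the quadratic cost for $-\Delta y+\phi(y)=u$ with $\phi'$ bounded below, which excludes our equation. A classical bootstrap, recalled in Remark 2, improves $\sigma\ge2p$ to $\sigma>n(p-1)/2$. It stops there, because below this scale-invariant exponent a spike concentrating at a point has vanishing $L^\sigma$ norm.

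We show that for $n=2,3$ and subcritical $p$ the true threshold is the scale-invariant exponent of dimension $n-1$,
$$\sigma_*=\frac{(n-1)(p-1)}2 .$$
More precisely, consider the feasible problems of the form studied in [3], with $\sigma\ge1$ and with bounded or penalized controls. They all have solutions, whatever the domain and the data, if and only if $\sigma>\sigma_*$. The reason is that the Pohozaev identity forbids isolated spikes, whereas a whole line of spikes of alternating signs can form.

For the quadratic cost, let $p_*=5$ if $n=2$ and $p_*=3$ if $n=3$. The results are then as follows.

| Subcritical exponent | Optimal pairs for $\sigma=2$ |
|---|---|
| $p<p_*$ | exist for every target |
| $p=p_*$ | exist for an open dense set of targets, and may fail to exist for some |
| $p>p_*$ | may fail to exist for an open set of targets |

Thus Lions' cubic equation in dimension three is the borderline case. Our existence results hold with or without state constraints. Our counterexamples for subcritical $p$ use state constraints, and we do not know whether these can be removed.

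The main tool is an energy estimate, valid in every dimension $n\ge2$, for solutions of arbitrary sign and Morse index. Its proof combines a Pohozaev identity with interpolation on well-chosen hypersurfaces. This method was developed for Liouville theorems by Serrin and Zou [14] and Souplet [15]; see Quittner and Souplet [13] for half-spaces. Closest to our estimate is a theorem of Cheng, Huang and Li [5]. They show that bounded nonnegative entire solutions of the subcritical Lane–Emden system vanish under an integral growth condition whose exponent, in the scalar case, is any $\sigma>\sigma_*$. What we add is the estimate for sign-changing solutions of a forced Dirichlet problem, its endpoint form, and the fact that $\sigma_*$ is optimal.

The perturbation of the target used at the endpoint goes back to Stechkin [16], Edelstein [6] and Baranger [2]. Chains of alternating spikes occur, in a different problem, in Ackermann, Clapp and Pacella [1].

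Section 2 states the problem and the existence theorem. Section 3 contains the energy estimate, Section 4 the proof of existence, and Section 5 the counterexamples.

## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded and open with $C^2$ boundary $\Gamma$. We write $\|\cdot\|_r$ for the norm of $L^r$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. The state equation is
$$Ay+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{2.1}$$
where $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+a_0y$ and
$$a_{ij}\text{ is Lipschitz on }\bar\Omega,\quad (a_{ij})\text{ is uniformly elliptic},\quad 0\le a_0\in L^\infty(\Omega). \tag{2.2}$$

Put $f=-\phi$ and $F(t)=\int_0^tf$. We assume that $f$ is continuous and that, for some constants $c,p,\theta$ and all $t\in\mathbb R$,
$$|f(t)|\le c(1+|t|^p),\qquad 1<p<\frac{n+2}{n-2}, \tag{2.3}$$
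$$-c(1+t^2)\le tf(t)\le\theta F(t)+c(1+t^2),\qquad 0<\theta<\frac{2n}{n-2}. \tag{2.4}$$
The upper bounds on $p$ and $\theta$ are $+\infty$ when $n=2$.

By a solution of (2.1) we mean a pair $(y,u)\in Y\times L^2(\Omega)$, where $Y=H^2(\Omega)\cap H^1_0(\Omega)$. Recall that
$$\|y\|_{H^2}\le C\|Ay\|_2\qquad\text{for all }y\in Y. \tag{2.5}$$
For $n\le 3$, $Y$ is compactly embedded in the space $C_0(\Omega)$ of continuous functions on $\bar\Omega$ that vanish on $\Gamma$.

Given $1\le\sigma<\infty$, $y_d\in L^\sigma(\Omega)$ and $N\ge0$, set
$$J(y,u)=\frac1\sigma\|y-y_d\|_\sigma^\sigma+\frac N2\|u\|_2^2 .$$
Let $K\subset L^2(\Omega)$ be closed and convex. Let $B$ be a closed convex subset, with nonempty interior, of a Banach space $Z$. Let $T:C_0(\Omega)\to\mathbb R^m$ and $L:C_0(\Omega)\to Z$ be bounded linear maps, and let $a\in\mathbb R^m$. The problem of [3] is

**(P)** $\quad\min J(y,u)$ subject to (2.1), $u\in K$, $y\in Y$, $Ty=a$, $Ly\in B$.

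**Remark 1.** Conditions (2.3) and (2.4) hold for $f(t)=|t|^{p-1}t$ with $p$ subcritical. More generally, they hold if $f(t)/(|t|^{p-1}t)$ has finite positive limits at $\pm\infty$, since then $tf(t)/F(t)\to p+1<2n/(n-2)$.

**Remark 2.** If $\sigma<2p$, the Gagliardo–Nirenberg inequality gives $\|y\|_{2p}\le C\|y\|_{H^2}^\alpha\|y\|_\sigma^{1-\alpha}$, and $p\alpha<1$ exactly when $\sigma>n(p-1)/2$. In that range (2.3) and (2.5) bound minimizing sequences in $Y$. For $\sigma=2$ this argument requires $p<1+4/n$.

The following special cases of (P) will be used in Section 5. Here $x_0\in\Omega$, $a\in\mathbb R$, and $z_0\in C_c^\infty(\Omega)$ with $\|z_0\|_2=1$.

**(P1)** $\quad\min J(y,u)$ subject to (2.1), $u\in K$, $y(x_0)=a$.

**(P2)** $\quad\min J(y,u)$ subject to (2.1), $u\in K$, $y(x_0)=a$, $\|y\|_2\le2(y,z_0)$.

**(P3)** $\quad\min J(y,u)$ subject to (2.1), $u\in K$, $y\in B$, where $Z=C_0(\Omega)$.

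Our existence theorem is the following, with $\sigma_*=(n-1)(p-1)/2$.

**Theorem 1.** *Assume (2.2)–(2.4). Suppose that (P) is feasible, and that $N>0$ or $K$ is bounded.*

*(i) If $\sigma>\sigma_*$, then (P) has a solution.*

*(ii) If $\sigma=\sigma_*$, there is $\mu_0>0$, depending only on $\Omega$, $A$, $\phi$ and $p$, such that (P) has a solution whenever $\inf(\mathrm P)<\mu_0/\sigma$.*

*(iii) If $\sigma=\sigma_*=2$ and all data except $y_d$ are fixed, then (P) has a solution for every $y_d$ in an open dense subset of $L^2(\Omega)$.*

**Remark 3.** Part (ii) does not require $y_d$ to be small. For instance, if $K=L^2(\Omega)$ and there are no state constraints, it applies to any given $y_d$ once $N>0$ is small enough.

## 3. The energy estimate

In this section $n\ge2$ is arbitrary, (2.2)–(2.4) hold, and $1\le\sigma<p+1$. Note that $Y\subset L^{2p}(\Omega)$. Set
$$d=n-1,\quad s=\frac2{p-1},\quad q=\frac{p+1}p,\quad \beta=s\sigma-d,\quad\gamma=2s+2-d .$$
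Then $\beta$ has the sign of $\sigma-\sigma_*$. By (2.3), $\sigma_*<p+1$ and
$$\gamma=s(p+1)-d=(s+2)q-d>1,\qquad \frac1q-\frac12=\frac12-\frac1{p+1}<\frac1n. \tag{3.1}$$

**Theorem 2.** *There are constants $\mu_0,C>0$, and for each $\zeta\in C^2(\bar\Omega)$ a constant $C_\zeta$, such that every solution of (2.1) satisfies at least one of the inequalities*
$$\|\nabla y\|_2^2\le C\big(\|u\|_2^2+\|y\|_1^2\big)+C_\zeta, \tag{3.2}$$
$$\|y-\zeta\|_\sigma^\sigma\ge\mu_0\|\nabla y\|_2^{2\beta/\gamma}. \tag{3.3}$$
*The constants $\mu_0$ and $C$ depend only on $\Omega$, $A$, $\phi$, $p$ and $\sigma$.*

**Remark 4.** It is essential that $\mu_0$ does not depend on $\zeta$. When $\sigma=\sigma_*$, the theorem says that states which blow up under bounded controls eventually stay a fixed $L^\sigma$ distance away from any given function.

We use the Gagliardo–Nirenberg inequalities [11] in the following form. Let $G\subset\mathbb R^l$ be a bounded Lipschitz domain, $1<r_1<\infty$ and $1\le r_0<\infty$. Then
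$$\|v\|_r\le C\|v\|_{W^{j,r_1}}^\alpha\|v\|_{r_0}^{1-\alpha}\quad\text{if }\ 0<\alpha<1,\ \ \frac1r=\alpha\Big(\frac1{r_1}-\frac jl\Big)+\frac{1-\alpha}{r_0}>0, \tag{3.4}$$
$$\|\nabla v\|_r\le C\|v\|_{W^{2,r_1}}^{1/2}\|v\|_{r_0}^{1/2}\quad\text{if }\ \frac2r=\frac1{r_1}+\frac1{r_0}. \tag{3.5}$$
The proof of Theorem 2 rests on three lemmas.

**Lemma 1.** *Every solution of (2.1) satisfies $\|y\|_{W^{2,q}}^q\le C(1+\|\nabla y\|_2^2+\|u\|_2^2)$.*

*Proof.* By (2.3) and the first inequality in (2.4),
$$|f(t)|^q\le C|f(t)|(1+|t|)\le C(1+|tf(t)|)\le C\,tf(t)+C'(1+t^2).$$
Moreover $\int_\Omega yf(y)=\int_\Omega y(Ay-u)\le C(\|\nabla y\|_2^2+\|u\|_2^2)$. Since $q<2$, the quantities $\|f(y)\|_q^q$, $\|u\|_q^q$ and $\|y\|_q^q$ are all bounded by the right-hand side of the claim. We conclude with the estimate $\|y\|_{W^{2,q}}\le C(\|Ay\|_q+\|y\|_q)$ of [9, Theorem 9.13]. □

Around each point of $\bar\Omega$ we choose $C^2$ coordinates of Jacobian one, centred at that point.

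- At an interior point we use a translation and put $Q_r=(-r,r)^n$.
- At a boundary point we use a rigid motion followed by a map $(x',x_n)\mapsto(x',x_n-\psi(x'))$, so that $\Omega$ becomes $\{x_n>0\}$ locally. We put $Q_r=(-r,r)^{n-1}\times(0,r)$.

In both cases $\Sigma_r$ denotes the union of the faces of $Q_r$ that lie in the hyperplanes $x_i=\pm r$.

**Lemma 2.** *For each such chart there are $\delta,C>0$ such that every solution of (2.1) satisfies, for almost every $r\in(\delta,2\delta)$,*
$$\int_{Q_\delta}|\nabla y|^2\le C\int_{\Sigma_r}\big(|\nabla y|^2+|y|^{p+1}\big)+C\big(1+\|y\|_2^2+\|u\|_2^2\big).$$

*Proof.* The antisymmetric part of $(a_{ij})$ contributes only a first-order term with bounded coefficients. In the chart, (2.1) therefore reads
$$-\operatorname{div}(S\nabla y)=f(y)+g,\qquad |g|\le|u|+C(|y|+|\nabla y|),$$
with $S$ symmetric, Lipschitz and uniformly elliptic.

Let $b=n/\theta$ and let $\nu$ be the outer normal of $Q_r$. Multiplying by $x\cdot\nabla y+by$ and integrating by parts, we obtain
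$$
\begin{aligned}
&\Big(b-\frac{n-2}2\Big)\int_{Q_r}S\nabla y\cdot\nabla y+\int_{Q_r}\big(nF(y)-byf(y)\big)\\
&\quad=\frac12\int_{Q_r}\big((x\cdot\nabla)S\big)\nabla y\cdot\nabla y+\int_{Q_r}g\,(x\cdot\nabla y+by)\\
&\qquad+\int_{\partial Q_r}\Big[(S\nabla y\cdot\nu)(x\cdot\nabla y+by)+(x\cdot\nu)\Big(F(y)-\frac12S\nabla y\cdot\nabla y\Big)\Big].
\end{aligned}
$$
The computation is valid because $y\in H^2$ and $f(y)\in L^2$, so that $F(y)\in W^{1,1}$.

By (2.4), $b>(n-2)/2$ and $nF(y)-byf(y)\ge-C(1+y^2)$. For any $\varepsilon>0$, the two volume integrals on the right are at most
$$(C\delta+\varepsilon)\int_{Q_r}|\nabla y|^2+C_\varepsilon\big(\|y\|_2^2+\|u\|_2^2\big).$$
For small $\delta$ and $\varepsilon$ the gradient term is absorbed by the left-hand side.

In a boundary chart, $y$, $x\cdot\nabla y$ and $x\cdot\nu$ vanish on the face $x_n=0$, so this face contributes nothing. On $\Sigma_r$ the integrand is at most $C(1+|\nabla y|^2+|y|^{p+1})$. □

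Define $\kappa$ by $2/\kappa=1/q+1/\sigma$. Since $1\le\sigma<p+1$, we have $1<\kappa<2$. The next lemma takes place in dimension $d=n-1$, and this is where one dimension is gained.

**Lemma 3.** *Let $G\subset\mathbb R^d$ be a box, $\Lambda>0$ and $0<\mu\le1$. Suppose that $v\in W^{2,q}(G)$ and $w\in W^{1,q}(G)^n$ satisfy*
$$\|v\|_{W^{2,q}}^q+\|w\|_{W^{1,q}}^q\le C_0\Lambda^\gamma,\qquad\|v\|_\sigma^\sigma\le C_0\mu\Lambda^\beta,\qquad\|w\|_\kappa^\kappa\le C_0\mu^{\kappa/(2\sigma)}\Lambda^{(s+1)\kappa-d}. \tag{3.6}$$
*Then $\int_G(|v|^{p+1}+|w|^2)\le C\mu^\omega\Lambda^\gamma$, where $\omega=\omega(n,p,\sigma)>0$ and $C=C(G,C_0,p,\sigma)$.*

*Proof.* By (3.1),
$$\frac1q-\frac2d<\frac1{p+1}<\frac1\sigma,\qquad \frac1q-\frac1d<\frac12<\frac1\kappa .$$
Hence there are $\alpha_1,\alpha_2\in(0,1)$ with
$$\frac1{p+1}=\alpha_1\Big(\frac1q-\frac2d\Big)+\frac{1-\alpha_1}\sigma,\qquad\frac12=\alpha_2\Big(\frac1q-\frac1d\Big)+\frac{1-\alpha_2}\kappa .$$
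Inequality (3.4) gives
$$\|v\|_{p+1}\le C\big(\Lambda^{s+2-d/q}\big)^{\alpha_1}\big(\mu^{1/\sigma}\Lambda^{s-d/\sigma}\big)^{1-\alpha_1}=C\mu^{(1-\alpha_1)/\sigma}\Lambda^{s-d/(p+1)},$$
$$\|w\|_2\le C\big(\Lambda^{s+2-d/q}\big)^{\alpha_2}\big(\mu^{1/(2\sigma)}\Lambda^{s+1-d/\kappa}\big)^{1-\alpha_2}=C\mu^{(1-\alpha_2)/(2\sigma)}\Lambda^{s+1-d/2}.$$
Raise these to the powers $p+1$ and $2$ respectively. In both cases the exponent of $\Lambda$ becomes $\gamma$. □

*Proof of Theorem 2.* Put $E=\|\nabla y\|_2^2$, $\Lambda=E^{1/\gamma}$ and $v=y-\zeta$. We may assume that $E\ge1+\|u\|_2^2+\|\zeta\|_{W^{2,q}}^q$, since otherwise (3.2) holds. Suppose that
$$\|v\|_\sigma^\sigma\le\mu\Lambda^\beta$$
for some $\mu\in(0,1]$. We show that (3.2) follows if $\mu$ is small. The constants $C$ and $C_1$ below do not depend on $\mu$, $\zeta$ or $(y,u)$.

Lemma 1 gives $\|v\|_{W^{2,q}(\Omega)}^q\le C\Lambda^\gamma$. By (3.5) in $\Omega$,
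$$\|\nabla v\|_\kappa^\kappa\le C\Lambda^{\gamma\kappa/(2q)}(\mu\Lambda^\beta)^{\kappa/(2\sigma)}=C\mu^{\kappa/(2\sigma)}\Lambda^{(s+1)\kappa-d}.$$
Fix a chart and its $\delta$. The three bounds show that the function
$$h=\frac{|v|^q+|\nabla v|^q+|D^2v|^q}{\Lambda^\gamma}+\frac{|v|^\sigma}{\mu\Lambda^\beta}+\frac{|\nabla v|^\kappa}{\mu^{\kappa/(2\sigma)}\Lambda^{(s+1)\kappa-d}}$$
satisfies $\int_{Q_{2\delta}}h\le C$.

For $r\in(\delta,2\delta)$ consider the nonempty sections $G=Q_{2\delta}\cap\{x_i=\pm r\}$. They cover $\Sigma_r$ up to a null set, and each is congruent to one of two fixed boxes of $\mathbb R^d$. For almost every $r$, the restrictions of $v$ and of the full gradient $w=\nabla v$ belong to $W^{2,q}(G)$ and $W^{1,q}(G)^n$. By Fubini's theorem we can choose such an $r$ for which Lemma 2 applies and $\int_Gh\le C$ on every section. Then (3.6) holds on each $G$, and Lemma 3 yields
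$$\int_{\Sigma_r}\big(|\nabla y|^2+|y|^{p+1}\big)\le C\mu^\omega E+C_\zeta .$$

Insert this into Lemma 2, and sum over finitely many charts whose sets $Q_\delta$ cover $\Omega$:
$$E\le C_1\mu^\omega E+C\big(\|y\|_2^2+\|u\|_2^2\big)+C_\zeta .$$
Take $\mu=\mu_0$ with $C_1\mu_0^\omega\le1/2$. Then $\|y\|_2^2\le\varepsilon E+C_\varepsilon\|y\|_1^2$, with $\varepsilon$ small, gives (3.2). □

## 4. Existence of optimal pairs

We first turn Theorem 2 into a compactness criterion, again for any $n\ge2$.

**Corollary 1.** *Assume (2.2)–(2.4) and $\sigma\ge1$. Let $(y_k,u_k)$ be solutions of (2.1) with $\{u_k\}$ bounded in $L^2(\Omega)$. Then $\{y_k\}$ is bounded in $Y$ in each of the following cases:*

*(i) $\sigma>\sigma_*$ and $\{y_k\}$ is bounded in $L^\sigma(\Omega)$;*

*(ii) $\sigma=\sigma_*$ and $\limsup\|y_k-w\|_\sigma^\sigma<\mu_0$ for some $w\in L^\sigma(\Omega)$.*

*Proof.* In case (i) we may lower $\sigma$ and assume $\sigma<p+1$. Take $\zeta=0$. Since $\beta>0$, each of (3.2) and (3.3) bounds $\|\nabla y_k\|_2$.

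In case (ii), $\beta=0$. If $\zeta$ is smooth and close enough to $w$ in $L^\sigma(\Omega)$, then (3.3) fails for large $k$, and (3.2) bounds $\|\nabla y_k\|_2$.

It remains to pass from $H^1$ to $H^2$. By (2.3) and (2.5),
$$\|y_k\|_{H^2}\le C\big(1+\|y_k\|_{2p}^p\big).$$
If $p(n-2)\le n$, the right-hand side is bounded by Sobolev's inequality. Otherwise (3.4) gives $\|y_k\|_{2p}\le C\|y_k\|_{H^2}^\alpha\|y_k\|_{2n/(n-2)}^{1-\alpha}$ with $\alpha=\frac{n-2}2-\frac n{2p}$. Since $p\alpha<1$ by (2.3), the result follows. □

*Proof of Theorem 1.* Let $(y_k,u_k)$ be a minimizing sequence. It is bounded in $L^\sigma(\Omega)\times L^2(\Omega)$.

Suppose that $\{y_k\}$ is bounded in $Y$. Along a subsequence, $y_k\to\bar y$ weakly in $Y$ and uniformly, and $u_k\to\bar u$ weakly in $L^2(\Omega)$. The equation and all the constraints pass to the limit, and $J$ is weakly lower semicontinuous. Hence $(\bar y,\bar u)$ is optimal. Parts (i) and (ii) therefore follow from Corollary 1, with $w=y_d$ in the second case.

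For (iii), let $\mathcal F$ be the set of feasible states, which does not depend on the target. For $y\in\mathcal F$ and $z\in L^2(\Omega)$ put
$$\Psi(y)=\frac N2\|Ay+\phi(y)\|_2^2,\qquad J_z(y)=\frac12\|y-z\|_2^2+\Psi(y).$$
Call $y\in\mathcal F$ an $\eta$-minimizer of $J_z$ if $J_z(y)\le\inf_{\mathcal F}J_z+\eta$. Let $\mathcal O$ be the set of $z$ for which there are $\eta\in(0,1]$ and $w\in L^2(\Omega)$ such that all $\eta$-minimizers of $J_z$ satisfy $\|y-w\|_2^2\le\mu_0/2$. By Corollary 1(ii), (P) has a solution when $y_d\in\mathcal O$.

*The set $\mathcal O$ is open.* Let $z\in\mathcal O$ and $\|z'-z\|_2\le1$. Comparison with one fixed feasible state shows that the $1$-minimizers of $J_z$ and of $J_{z'}$ lie in a ball of $L^2(\Omega)$ independent of $z'$. On this ball $|J_z-J_{z'}|\le C\|z-z'\|_2$. If $4C\|z-z'\|_2\le\eta$, every $\eta/2$-minimizer of $J_{z'}$ is therefore an $\eta$-minimizer of $J_z$, and $z'\in\mathcal O$.

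*The set $\mathcal O$ is dense.* Fix $z\in L^2(\Omega)$ and $0<t\le1/2$, and put $\eta=\min(1,t\mu_0/8)$. Let $w\in\mathcal F$ be an $\eta$-minimizer of
$$I(y)=\frac{1-t}2\|y-z\|_2^2+\Psi(y),$$
and let $z_t=(1-t)z+tw$. Then
$$J_{z_t}(y)=I(y)+\frac t2\|y-w\|_2^2-\frac{t(1-t)}2\|w-z\|_2^2 .$$
If $y$ is an $\eta$-minimizer of $J_{z_t}$, comparison with $w$ gives
$$\frac t2\|y-w\|_2^2\le I(w)-I(y)+\eta\le2\eta .$$
Thus $z_t\in\mathcal O$. Comparison with a fixed feasible state bounds $\|w-z\|_2$ independently of $t$, so $z_t\to z$ as $t\to0$. □

## 5. Counterexamples

From now on $A=-\Delta$ and $f(t)=|t|^{p-1}t$, with $p$ as in (2.3). We keep the notation $d,s,\beta,\gamma$ and write $x=(x',t)\in\mathbb R^d\times\mathbb R$. The control associated with $z\in Y$ is
$$R(z)=-\Delta z-f(z).$$
In Examples 1–3 we take $n\in\{2,3\}$ and assume:
$$D\times(0,1)\subset\Omega\ \text{ and }\ D\times\{0,1\}\subset\Gamma\ \text{ for some open ball }D\subset\mathbb R^d, \tag{5.1}$$
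$$K\text{ contains a ball of }L^\infty(\Omega)\text{ centred at }0,\text{ and either }N>0\text{ or }K\text{ is bounded}. \tag{5.2}$$
There are smooth convex domains satisfying (5.1). Condition (5.2) allows $K=L^2(\Omega)$ with $N>0$, as well as box constraints.

The building block is the classical ground state of a slab; see [7]. We recall its construction.

**Lemma 4.** *There is a solution $W\in C^2(\mathbb R^n)$ of $-\Delta W=f(W)$ such that $W(x',0)=0$, $W>0$ for $0<t<1$, $W(x',t+1)=-W(x',t)$, and $|W|+|\nabla W|\le Ce^{-|x'|/2}$.*

*Proof.* Minimize $\|\nabla w\|_2^2$ over the $w\in H^1_0(\mathbb R^d\times(0,1))$ with $\|w\|_{p+1}=1$. A minimizing sequence is bounded in $H^1$ by Poincaré's inequality. By P.-L. Lions' lemma, after translations in $x'$ it has a nonzero weak limit. By the Brezis–Lieb lemma this limit is a minimizer, exactly as in [18, Theorem 1.34].

A multiple $W$ of the absolute value of the minimizer is a positive solution in the slab. Extend it by odd reflections. By elliptic regularity, $W$ is a classical solution and tends to zero uniformly as $|x'|\to\infty$.

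In the slab we thus have $-\Delta W\le W/2$ for large $|x'|$. Let $h=\cos(t-\frac12)$, which is bounded below by a positive constant on $[0,1]$. Both $h$ and $he^{-|x'|/2}$ are strict supersolutions of $-\Delta-\frac12$ for $x'\ne0$. The maximum principle applied to $(W-Che^{-|x'|/2})/h$ gives the bound on $W$, and interior estimates give the bound on $\nabla W$. □

Fix $\chi\in C_c^\infty(\{|x'|<1\})$ with $0\le\chi\le1$ and $\chi=1$ for $|x'|\le1/2$. Given a closed ball $\bar D(\xi,\rho)\subset D$ and an integer $k\ge1$, define the *chain*
$$z_{k,\xi,\rho}(x',t)=\chi\Big(\frac{x'-\xi}\rho\Big)\,k^sW\big(k(x'-\xi),kt\big)\quad\text{in }D\times(0,1),$$
extended by zero to $\Omega$. It belongs to $Y$, and it solves the homogeneous equation where $|x'-\xi|<\rho/2$.

For $r\ge1$ let $M_r=\int_{\mathbb R^d\times(0,1)}W^r$. A change of variables and the decay of $W$ give, for $z=z_{k,\xi,\rho}$,
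$$\|z\|_r^r\le M_rk^{sr-d},\qquad\big|k^{d-sr}\|z\|_r^r-M_r\big|+\|R(z)\|_\infty\le Ce^{-ck}, \tag{5.3}$$
where $C,c>0$ depend on $\rho$ and $r$ but not on $k$ or $\xi$.

### Example 1

Below the threshold, a single point constraint destroys existence.

**Theorem 3.** *Assume (5.1), (5.2) and $1\le\sigma<\sigma_*$. Let $x_0=(\xi_0,t_0)\in D\times(0,1)$, $a\ne0$ and $y_d=0$. Then (P1) is feasible and has no solution.*

*Proof.* Fix $\rho$ with $\bar D(\xi_0,2\rho)\subset D$. There are infinitely many $k$ with $\operatorname{dist}(kt_0,\mathbb Z)\ge1/3$. For these $k$ we have $|z_{k,\xi_0,\rho}(x_0)|\ge ck^s$, whereas $z_{k,\xi,\rho}(x_0)=0$ if $|\xi-\xi_0|=\rho$. By continuity in $\xi$, for large such $k$ we can choose $\xi$ and a sign so that $y_k=\pm z_{k,\xi,\rho}$ satisfies $y_k(x_0)=a$.

Since $\beta<0$, (5.3) gives $\|y_k\|_\sigma\to0$ and $\|R(y_k)\|_\infty\to0$. The pairs $(y_k,R(y_k))$ are therefore eventually feasible, and the infimum is $0$. A solution would have $y=0$, which violates the constraint. □

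### Example 2

The generic existence of Theorem 1(iii) is also lost below the threshold.

**Theorem 4.** *Assume (5.1), (5.2) and $\sigma=2<\sigma_*$. Let $x_0$ and $a$ be as in Theorem 3, and suppose that the support of $z_0$ does not meet $\{\xi_0\}\times[0,1]$. Then (P2) is feasible, and it has no solution whenever $\|y_d+z_0\|_2\le1/2$.*

*Proof.* Take the states $y_k$ of the preceding proof, with $\rho$ so small that their supports avoid that of $z_0$. Put $\tilde y_k=y_k+\|y_k\|_2\,z_0$. Then $\tilde y_k(x_0)=a$ and
$$\|\tilde y_k\|_2=\sqrt2\,\|y_k\|_2\le2(\tilde y_k,z_0).$$
Moreover $\|\tilde y_k\|_2\to0$ and $\|R(\tilde y_k)\|_\infty\to0$. So (P2) is feasible and its infimum is at most $\frac12\|y_d\|_2^2$.

On the other hand, every feasible state is nonzero and satisfies
$$(y,y_d)\le-(y,z_0)+\tfrac12\|y\|_2\le0 .$$
Its cost is therefore strictly larger than $\frac12\|y_d\|_2^2$. □

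### Example 3

At the threshold a chain has a fixed positive cost. The next result includes the case $n=p=3$, $\sigma=2$.

**Theorem 5.** *Assume (5.1), (5.2) and $\sigma=\sigma_*\ge1$, and let $y_d=0$. There is a closed convex set $B\subset C_0(\Omega)$ with nonempty interior for which (P3) is feasible and has no solution.*

*Proof.* We construct $B$ so that a state of low cost must contain one of a sequence of chains, and pays a positive surcharge which tends to zero along the sequence.

Put $M=M_\sigma$, $\varepsilon_j=2^{-j}$ and $\eta_j=\eta\varepsilon_j^\sigma$ for $j\ge1$. The number $0<\eta\le\min(1,M/2)$ will be fixed at the end, and the constants below do not depend on $j$ or $\eta$.

Take $z_0\in C_c^\infty(\Omega)$ with $\|z_0\|_\sigma=1$ and with small support $G_0$. Choose disjoint closed balls $\bar D(\xi_j,\rho_j)\subset D$ such that the cylinders $G_j=\bar D(\xi_j,\rho_j)\times[0,1]$ avoid $G_0$ and satisfy $|G_j|^{1/\sigma}\le\eta_j$. By (5.3) and $\beta=0$, we can choose $k_j$ so large that $z_j=z_{k_j,\xi_j,\rho_j}$ satisfies
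$$k_j^{-s}+\|R(z_j)\|_\infty+\big|\|z_j\|_\sigma^\sigma-M\big|\le\eta_j,\qquad\int_\Omega|z_j|^{p+1}\ge\tfrac12M_{p+1}k_j^\gamma . \tag{5.4}$$

For $j\ge0$ define
$$\ell_j(y)=\|z_j\|_\sigma^{-\sigma}\int_{G_j}|z_j|^{\sigma-1}\operatorname{sign}(z_j)\,y .$$
Then $\ell_i(z_j)=\delta_{ij}$, and Hölder's inequality gives
$$|\ell_j(y)|\,\|z_j\|_\sigma\le\|y\|_{L^\sigma(G_j)}\quad(j\ge0),\qquad|\ell_j(y)|\le C\eta_j\sup_{G_j}|y|\quad(j\ge1). \tag{5.5}$$
Let $B$ be the set of $y\in C_0(\Omega)$ such that
$$\sum_{j\ge1}\ell_j(y)\ge\frac12,\qquad\ell_0(y)\ge\sum_{j\ge1}\varepsilon_j|\ell_j(y)|,\qquad\sup_{j\ge1}\ \min_{\tau\in\mathbb R}\ \sup_{G_j}|y-\tau z_j|\le1 . \tag{5.6}$$
These conditions involve only continuous linear forms and continuous seminorms. The set $B$ is closed and convex, and $z_0+z_1$ is an interior point.

The states $z_j+\varepsilon_jz_0$ belong to $B$. Their controls tend to $0$ in $L^\infty(\Omega)$ and their costs tend to $M/\sigma$. It is thus enough to show that no feasible pair satisfies $J(y,u)\le M/\sigma$.

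Suppose that $(y,u)$ is such a pair. Then $\|y\|_\sigma^\sigma\le M$, and $\|u\|_2\le C$ by (5.2). On $G_j$ write $y=\tau_jz_j+e_j$ with $|e_j|\le1$. By (5.5),
$$|\ell_j(y)-\tau_j|\le C\eta_j,\qquad |\tau_j|\le C .$$
Green's formula $\int(f(y)+u)z_j=\int y\,(f(z_j)+R(z_j))$ can be written as
$$\big(f(\tau_j)-\tau_j\big)\int|z_j|^{p+1}=\int_{G_j}\Big[e_jf(z_j)+yR(z_j)-uz_j-\big(f(\tau_jz_j+e_j)-f(\tau_jz_j)\big)z_j\Big].$$
By (5.3) and $d\le2$, the right-hand side is bounded in absolute value by
$$C\big(\|z_j\|_p^p+\|z_j\|_1+\|z_j\|_2+1\big)\le Ck_j^{s+2-d}=Ck_j^{\gamma-s}.$$
With (5.4) we obtain $|f(\tau_j)-\tau_j|\le C\eta_j$. The zeros of $f(\tau)-\tau$ are $0$ and $\pm1$, and they are simple. Hence
$$\operatorname{dist}\big(\ell_j(y),\{-1,0,1\}\big)\le C\eta_j\qquad\text{for all }j\ge1 .$$

Since $\sum\eta_j\le\eta$, the first condition in (5.6) forces $\ell_j(y)\ge1-C\eta_j$ for some $j\ge1$, provided that $C\eta<1/2$. For this $j$, the second condition gives $\ell_0(y)\ge\varepsilon_j\ell_j(y)$. Applying (5.5) on $G_j$ and on $G_0$, we find
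$$\|y\|_\sigma^\sigma\ge(1-C\eta_j)^\sigma\big(M-\eta_j+\varepsilon_j^\sigma\big)\ge M+(1-C'\eta)\,\varepsilon_j^\sigma .$$
For $\eta$ small this exceeds $M$, a contradiction. □

Theorems 1(i), 3 and 5 together prove the equivalence announced in the introduction.

### Example 4

The loss of compactness needs neither a control nor a flat part of the boundary.

**Theorem 6.** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge2$. There are solutions $(y_k,0)$ of (2.1), $k\ge2$, such that*
$$ck^\gamma\le\|\nabla y_k\|_2^2\le Ck^\gamma,\qquad\|y_k\|_\sigma^\sigma\le Ck^{s\sigma-d}\quad\text{for }2\le\sigma\le p+1 .$$
*Consequently, for $2\le\sigma<p+1$ the exponent $2\beta/\gamma$ in (3.3) cannot be increased. For $n=p=3$ these solutions are bounded in $L^2(\Omega)$ and unbounded in $H^1(\Omega)$.*

*Proof.* Let $\vartheta$ be the polar angle of $(x_1,x_2)$, and let $\Omega_k=\Omega\cap\{0<\vartheta<\pi/k\}$. Put
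$$\lambda_k=\min_{0\ne w\in H^1_0(\Omega_k)}\frac{\|\nabla w\|_2^2}{\|w\|_{p+1}^2},\qquad\alpha=\frac n2-\frac n{p+1}\in(0,1).$$
Since $\Omega_k$ contains a ball of radius $c/k$, we have $\lambda_k\le Ck^{2-2\alpha}$.

Wirtinger's inequality in $\vartheta$ gives $\|w\|_2\le k^{-1}\|\nabla w\|_2$. Together with the inequality $\|w\|_{p+1}\le C\|\nabla w\|_2^\alpha\|w\|_2^{1-\alpha}$ in $\mathbb R^n$, this yields $\lambda_k\ge ck^{2-2\alpha}$.

A multiple $w_k$ of a minimizer solves $-\Delta w_k=f(w_k)$ in $\Omega_k$, and
$$\|\nabla w_k\|_2^2=\|w_k\|_{p+1}^{p+1}=\lambda_k^{(p+1)/(p-1)},$$
which is comparable to $k^{\gamma-1}$. Extend $w_k$ by odd reflections to the $2k$ sectors. The resulting function $y_k\in H^1_0(\Omega)$ solves the equation outside $\{x_1=x_2=0\}$. This set has zero capacity, so $y_k$ solves the equation in $\Omega$. Since $p$ is subcritical, elliptic regularity gives $y_k\in Y$.

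Finally, $\|\nabla y_k\|_2^2=\|y_k\|_{p+1}^{p+1}$ is comparable to $k^\gamma$, and $\|y_k\|_2^2\le Ck^{\gamma-2}=Ck^{2s-d}$. Hölder's inequality gives the bound for intermediate $\sigma$. □

**Remark 5.** The gain of one dimension requires $p$ to be subcritical. Let $n=3$, $p\ge5$ and $1\le\sigma<3(p-1)/2$. Let $U$ be a positive radial entire solution of $-\Delta U=U^p$, and let $z_\lambda$ be $\lambda^sU(\lambda(x-\xi))$ multiplied by a fixed cut-off centred at $\xi\in\Omega$.

If $p=5$, we may take $U=(1+|x|^2/3)^{-1/2}$. Then $\|z_\lambda\|_\sigma+\|R(z_\lambda)\|_\infty\to0$, and the proof of Theorem 3 works in any domain.

If $p>5$, then $|x|^sU(x)$ has a finite positive limit at infinity [12, Section 9]. Hence $R(z_\lambda)$ stays bounded, while $z_\lambda$ converges in $L^\sigma(\Omega)$ to an unbounded function. Take this function as $y_d$, with $N=0$, $K$ a large ball and no state constraints. The infimum is $0$ and is not attained.
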